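\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BR}{\mathrm{BR}}

\begin{document}

\title{A Short Hardness Proof for Selection Problems with Balanced Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balanced regret is a variant of min-max regret in which the benchmark solution is exposed to cost increases too. Goerigk and Hartisch proved that this criterion makes selection and representative selection NP-hard, whereas classic regret with budgeted uncertainty can be minimized in polynomial time. Their hardness proof consists of two reductions, each with a nested case analysis. We give one reduction that covers both problems. It uses three items per weight of a partition instance and needs no exchange arguments. With one changed parameter, it gives hardness for every fixed positive balancing budget. For budget zero, we shorten the proof of polynomial solvability and lower the running time from $O(n^5)$ to $O(n^4)$.
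\end{abstract}

\section{Introduction}

\subsection{Motivation}

The min-max regret criterion judges a decision by how far it can fall behind a competitor who knows the costs, see the survey \cite{ABV09}. Selection problems are a common test case for criteria of this kind. Their nominal versions are solved by sorting, so any hardness is caused by the uncertainty. With interval costs, min-max regret selection is polynomially solvable \cite{Ave01,Con04}. With the budgeted uncertainty sets of \cite{BS03}, several recoverable and two-stage variants are NP-hard \cite{GLW20,GHW26}.

Goerigk and Hartisch \cite{GH21} introduced balanced regret, where the decision maker has a last move in which some of the competitor's costs are raised. Their main complexity result is that this move makes both selection and representative selection NP-hard \cite[Theorems~8 and~9]{GH21}. We are not aware of another proof of either theorem. The two problems are handled by different constructions. In each, one type of item is first excluded from the decision maker's solution. The remaining solutions are divided into three classes, and the competitor's replies are analyzed class by class. For representative selection, this takes a further local improvement argument.

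In this paper we show that one instance suffices for both problems, and that it can be analyzed without classifying the solutions of the decision maker. Two replies give a lower bound that is valid for \emph{every} solution, and a matching upper bound is then needed for only one solution.

The underlying mechanism is not new. Two replies whose values move in opposite directions with a subset sum are used in \cite{GH21}, and earlier in \cite{GLW20}. Our three item types are adapted from the selection instance of \cite{GH21}, and we keep their names. The main change is that each weight receives a partner of weight zero, as in the standard reduction from partition to its equal-cardinality version (see, e.g., \cite[Appendix~A]{MS17}), and that these partners serve in both replies. As a result, the decision maker can block neither reply.

\subsection{Formal Problem Definition}

Let the items $[n]=\{1,\ldots,n\}$ be partitioned into non-empty sets $T_1,\ldots,T_L$, and let integers $0\le p_\ell\le|T_\ell|$ be given. The feasible solutions of \emph{multi-representative selection} are
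\[ \X=\Big\{\pmb{x}\in\{0,1\}^n : \sum_{i\in T_\ell}x_i=p_\ell\ \ \forall \ell\in[L]\Big\}. \]
\emph{Selection} is the case $L=1$, and \emph{representative selection} is the case $p_1=\ldots=p_L=1$. We identify vectors $\pmb{x},\pmb{y}\in\X$ with the item sets $X,Y$ that they describe.

Item $i$ comes with a nominal cost $\hat c_i\ge0$ and a deviation $d_i\ge0$, and we call $u_i=\hat c_i+d_i$ its upper cost. For a set of items $Z$, we write $\hat c(Z)$, $d(Z)$ and $u(Z)$ for the sums over $Z$. Let $\Delta(k)$ be the set of vectors in $\{0,1\}^n$ with at most $k$ ones. Given integer budgets $\Gamma,\Gamma'\ge0$, the balanced regret problem \cite{GH21} asks for a solution $X\in\X$ that minimizes
\begin{equation}\label{eq:br}
\BR(X)=\max_{\pmb{y}\in\X,\ \pmb{\delta}\in\Delta(\Gamma)}\ \min_{\pmb{\epsilon}\in\Delta(\Gamma')}\ \sum_{i\in[n]}(\hat c_i+d_i\delta_i+d_i\epsilon_i)(x_i-y_i).
\end{equation}
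We call $Y$ the \emph{reply} of the adversary, and say that $\pmb{\delta}$ and $\pmb{\epsilon}$ \emph{attack} items. Classic min-max regret with budgeted uncertainty is the case $\Gamma'=0$.

As an example, take the representative selection problem in Table~\ref{tab:example} with $T_i=\{\alpha_i,\beta_i,\gamma_i\}$, $\Gamma=3$ and $\Gamma'=1$. This is the instance that our reduction builds from the weights $1,1,2$.

\begin{table}[htb]
\centering
\caption{Item costs in the example.\label{tab:example}}
\begin{tabular}{l|rrr|rrr|rrr}
 & $\alpha_1$&$\beta_1$&$\gamma_1$&$\alpha_2$&$\beta_2$&$\gamma_2$&$\alpha_3$&$\beta_3$&$\gamma_3$\\\midrule
$\hat c$&2&0&0&2&0&0&4&0&0\\
$d$&9&16&12&9&16&12&6&16&12
\end{tabular}
\end{table}

Against $\{\alpha_1,\gamma_2,\gamma_3\}$, the adversary obtains $35-16=19$ by taking all $\beta$ items. Against $\{\alpha_1,\gamma_2,\alpha_3\}$, the reply $\{\gamma_1,\alpha_2,\gamma_3\}$ obtains $33-14=19$. The $\alpha$ items of the first solution have too little weight, and those of the second have too much. The solution $\{\alpha_1,\alpha_2,\gamma_3\}$ splits the weights evenly and attains the optimal value $18$.

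Section~\ref{sec:properties} rewrites the objective in terms of sets. Section~\ref{sec:hardness} proves the two hardness results. Section~\ref{sec:budgets}, which is not needed for this proof, treats the budgets $\Gamma'\ge2$ and $\Gamma'=0$. Section~\ref{sec:conclusions} closes with open questions.

\section{Problem Properties}\label{sec:properties}

We denote the worst-case cost of a set of items $Z$ under $\Gamma'$ attacks by
\[ w(Z)=\hat c(Z)+\max\{d(E): E\subseteq Z,\ |E|\le\Gamma'\}. \]

\begin{lemma}\label{lem:sets}
If $|X|\le\Gamma$, then $\BR(X)=\max_{Y\in\X}\big(u(X\setminus Y)-w(Y\setminus X)\big)$.
\end{lemma}
\begin{proof}
Fix $Y$. The factor $x_i-y_i$ in \eqref{eq:br} is $1$ on $X\setminus Y$, is $-1$ on $Y\setminus X$, and vanishes elsewhere. The terms in $\pmb{\delta}$ and in $\pmb{\epsilon}$ can be optimized separately. It is optimal for $\pmb{\delta}$ to attack all of $X\setminus Y$, and for $\pmb{\epsilon}$ to attack up to $\Gamma'$ items of largest deviation in $Y\setminus X$.
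\end{proof}

We refer to $u(X\setminus Y)-w(Y\setminus X)$ as the \emph{value} of the reply $Y$.

\section{Balanced Regret for Multi-Representative Selection}

\subsection{Problem Hardness}\label{sec:hardness}

\begin{theorem}\label{th:main}
Balanced regret selection and balanced regret representative selection are NP-hard. This holds even if $\Gamma'=1$ and, for representative selection, each set $T_\ell$ has three items.
\end{theorem}
\begin{proof}
We reduce from the NP-complete partition problem \cite{GJ79}. Given $m\ge2$ positive integers $a_1,\ldots,a_m$ with even sum $2B$, it asks whether some $S\subseteq[m]$ satisfies $\sum_{i\in S}a_i=B$.

For each $i\in[m]$, we create the three items in Table~\ref{tab:reduction}. As $a_i\le2B$, all deviations are non-negative and all upper costs are at least $4B$. In the selection problem, any $m$ of the $3m$ items may be chosen. In the representative selection problem, one item is chosen from each $T_i=\{\alpha_i,\beta_i,\gamma_i\}$. We set $\Gamma=m$ and $\Gamma'=1$, so Lemma~\ref{lem:sets} applies. We claim that in either problem, a solution with balanced regret at most $K=(6m-9)B$ exists if and only if a partition exists.

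\begin{table}[htb]
\centering
\caption{Item costs for both problems.\label{tab:reduction}}
\begin{tabular}{l|ccc}
 & $\alpha_i$ & $\beta_i$ & $\gamma_i$\\\midrule
$\hat c$ & $2a_i$ & $0$ & $0$\\
$d$ & $6B-3a_i$ & $8B$ & $6B$\\
$u=\hat c+d$ & $6B-a_i$ & $8B$ & $6B$
\end{tabular}
\end{table}

\medskip\noindent\textit{Lower bound.}
Let $X$ be any feasible solution and let $s=\sum_{i:\alpha_i\in X}a_i$. Then $u(X)\ge 6mB-s$. For any two of the three item types, there is a feasible reply that uses only these types and is disjoint from $X$, because they provide $2m$ items, two for each $i$. Such a reply $Y$ has $w(Y)\le 8B$ for the types $\beta,\gamma$, and $w(Y)\le 2(2B-s)+6B$ for the types $\alpha,\gamma$. Hence,
\begin{equation}\label{eq:lower}
\BR(X)\ \ge\ 6mB-s-\min\{8B,\ 10B-2s\}\ =\ K+|s-B|.
\end{equation}
So $\BR(X)\le K$ implies $s=B$, and a partition exists.

\medskip\noindent\textit{Upper bound.}
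Let $\sum_{i\in S}a_i=B$, and define
\[ X=\{\alpha_i:i\in S\}\cup\{\gamma_i:i\notin S\},\qquad \bar X=\{\gamma_i:i\in S\}\cup\{\alpha_i:i\notin S\}. \]
Then $u(X)=(6m-1)B$ and, as $S\ne\emptyset$, $w(\bar X)=2B+6B=8B$. The reply $X$ has value $0\le K$. For any other reply $Y$, the set $Z=Y\setminus X$ is non-empty, and there are two possibilities.
\begin{enumerate}
\item \textit{$Z$ equals $\bar X$ or contains a $\beta$ item.} Then $w(Z)\ge 8B$, and the value of $Y$ is at most $u(X)-8B=K$.
\item \textit{$Z$ is a proper subset of $\bar X$.} Then $|X\setminus Y|=|Z|\le m-1$, and attacking any item of $Z$ shows that $w(Z)\ge4B$. The value of $Y$ is at most $6(m-1)B-4B<K$.
\end{enumerate}
Therefore $\BR(X)\le K$.
\end{proof}

\subsection{Other Balancing Budgets}\label{sec:budgets}

Both reductions in \cite{GH21} have $\Gamma'=1$. Ours extends to larger budgets if the extra deviation $2B$ of a $\beta$ item is spread over $\Gamma'$ attacks.

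\begin{theorem}\label{th:fixed}
Theorem~\ref{th:main} holds with any fixed integer $\Gamma'=g\ge1$ in place of $\Gamma'=1$.
\end{theorem}
\begin{proof}
We may assume that $B/g$ is an integer and that $a_i\le B/g$ for all $i$. To achieve this, add $2g$ equal weights, each larger than the sum of the original ones, and multiply all weights by $g$. An even split must put $g$ of the new weights on each side, so the answer is unchanged.

We use the previous construction with deviation $6B+2B/g$ for the $\beta$ items and with $K=(6m-6g-3)B$. The two replies in the lower bound now satisfy $w(Y)\le6gB+2B$ and $w(Y)\le 6gB+2(2B-s)$, which again gives $\BR(X)\ge K+|s-B|$.

For the upper bound, take $S$, $X$ and $\bar X$ as before, and note that $|S|\ge g$ and $m\ge 2g$. Let $Y$ be a reply, $Z=Y\setminus X$ and $k=|Z|$. If $k<m$, then attacking any $\min\{k,g\}$ items of $Z$ shows that $w(Z)\ge 6B\min\{k,g\}-2B$. As $u(X\setminus Y)\le6kB$, the value of $Y$ is at most $6(m-1-g)B+2B<K$.

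If $k=m$, it suffices to show that $w(Z)\ge u(X)-K=6gB+2B$. Let $h$ be the number of $\beta$ items in $Z$. If $h\ge g$, we attack $g$ of them. Now let $h<g$. At most $m-|S|\le m-g$ items of $Z$ have type $\alpha$, so we can attack $h$ items of type $\beta$ and $g-h$ items of type $\gamma$. This contributes $6gB+2hB/g$. Moreover, $Z$ contains all but $h$ items of $\bar X$, so $\hat c(Z)\ge 2B-2hB/g$. Adding the two bounds completes the proof.
\end{proof}

For $\Gamma'=0$, an $O(n^5)$ algorithm is given in \cite[Section~3.2]{GH21}. We rederive the dual formulation used there and also enumerate its dual variables, an approach that goes back to \cite{BS03}. However, we replace the nested analysis of kink points by counting the equations that define a vertex. A similar set of candidate values appears in \cite[Section~2]{GLW20}.

\begin{theorem}\label{th:zero}
For $\Gamma'=0$, balanced regret multi-representative selection can be solved in time $O(n^4)$.
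\end{theorem}
\begin{proof}
Fix $X\in\X$. Attacking an item of $Y$ never helps the adversary, so $\BR(X)-\hat c(X)$ is the maximum of $\sum_{i\in[n]}(d_ix_i\delta_i-\hat c_iy_i)$ over non-negative integer vectors $\pmb{y},\pmb{\delta}$ with
\[ y_i+\delta_i\le1\quad\forall i\in[n],\qquad \sum_{i\in[n]}\delta_i\le\Gamma,\qquad \sum_{i\in T_\ell}y_i=p_\ell\quad\forall\ell\in[L]. \]
Each variable occurs once in the first $n$ constraints and once in the others. The constraint matrix is thus the incidence matrix of a bipartite graph. Such a matrix is totally unimodular, so integrality can be dropped \cite[Chapter~19]{Sch86}. We dualize with multipliers $\rho_i\ge0$, $\pi\ge0$ and $-\kappa_\ell\in\mathbb{R}$, and set each $\rho_i$ to its smallest feasible value. This shows that $\BR(X)$ is the minimum of
\begin{equation}\label{eq:dual}
F(\pmb{x},\pi,\pmb{\kappa})=\Gamma\pi+\sum_{\ell\in[L]}\Big(-p_\ell\kappa_\ell+\sum_{i\in T_\ell}\big(\hat c_ix_i+\max\{0,\ d_ix_i-\pi,\ \kappa_\ell-\hat c_i\}\big)\Big)
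\end{equation}
over the half-space $\{(\pi,\pmb{\kappa})\in\mathbb{R}^{L+1}:\pi\ge0\}$. The hyperplanes
\[ \pi=0,\qquad \pi=d_i,\qquad \kappa_\ell=\hat c_i,\qquad \kappa_\ell+\pi=u_i\qquad(\ell\in[L],\ i\in T_\ell) \]
cut this half-space into polyhedra that contain no line and on which $F(\pmb{x},\cdot,\cdot)$ is affine. Hence the minimum is attained at a vertex, which satisfies $L+1$ linearly independent equations from this list.

Either one of these equations involves $\pi$ alone, or two of them involve the same $\kappa_\ell$ and so have the form $\kappa_\ell=\hat c_j$ and $\kappa_\ell+\pi=u_i$. Furthermore, every $\kappa_\ell$ occurs in one of the equations. As $d_i=u_i-\hat c_i$, we obtain
\[ \pi\in\{0\}\cup\{u_i-\hat c_j: i,j\in[n],\ u_i\ge\hat c_j\},\qquad \kappa_\ell\in\{\hat c_i,\ u_i-\pi: i\in T_\ell\}. \]

These candidate sets do not depend on $X$. For each of the $O(n^2)$ values of $\pi$, the $L$ summands in \eqref{eq:dual} can be minimized independently. For each of the at most $2|T_\ell|$ values of $\kappa_\ell$, summand $\ell$ is a constant plus terms that each depend on a single binary variable $x_i$. Minimizing it is a nominal selection problem, which takes time $O(|T_\ell|)$ \cite{BFPRT73}. The total time is $O(n^2\sum_{\ell\in[L]}|T_\ell|^2)\subseteq O(n^4)$.
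\end{proof}

\section{Conclusions}\label{sec:conclusions}

We derived the NP-hardness of balanced regret selection and representative selection from a single instance. The proof is short because the bound \eqref{eq:lower} holds for all feasible solutions, so no structural property of optimal solutions has to be established. Together with Theorems~\ref{th:fixed} and~\ref{th:zero}, this classifies every fixed balancing budget: both problems are polynomially solvable for $\Gamma'=0$ and NP-hard otherwise.

Like the reductions of \cite{GH21}, ours shows NP-hardness only in the weak sense. It does not decide whether the problems are strongly NP-hard, how well they can be approximated, or whether representative selection stays hard with two items per set.

\end{document}
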